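# Learning Atomic Interventions without Graphical Identifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhattacharyya, Gayen, Kandasamy, Maran and Vinodchandran (ICML 2020) learn the effect $P_x$ of an atomic intervention on $n$ variables from $\tilde O(n\varepsilon^{-2})$ observational samples. They assume bounded in-degree $d$, bounded c-components, strong positivity, and a causal graph that guarantees identifiability. We ask how far the last assumption can be weakened. Suppose only that the observational distribution at hand determines $P_x$ uniquely. The worst-case sample complexity then has a threshold in the size of the c-component of the treated variable.

(i) **[Size two]** The rate $O(n\varepsilon^{-2})$ survives, with an additive cost that is doubly exponential in $d$. This cost is unavoidable: one causal probability in a network of $2d$ bits can require $\Omega(2^{2^{d/2}}\varepsilon^{-2})$ samples.

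(ii) **[Size three]** No finite number of samples suffices, even for one fixed graph, constant accuracy and constant positivity. An algorithm that certifies its answer can need $\varepsilon^{-r}$ samples on a fixed distribution, where the worst exponent is $r=2^{2^{\Theta(d)}}$.

The lower bounds in (ii) follow from a universality theorem. With three confounded bits and observed controls, the effects compatible with a strictly positive distribution can encode the solutions of any system of polynomial equations in the unit cube.

## 1 Introduction

A clinic assigns patients at random to one of two referral policies, after which each patient decides whether to take a drug. That decision may depend on unrecorded factors that also affect recovery, so no formula gives the recovery rate under universal treatment. The data may still settle the question. Suppose that under the first policy half of all patients take the drug and recover, while under the second, half take it and do not recover. If everyone were treated, at least half would recover and at least half would not. The answer is therefore exactly one half. This can happen while every combination of policy, treatment and outcome has positive probability.

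There are thus two notions of identifiability. Let $\mathcal P$ be a causal Bayes net on a known graph $G$. Let $P$ be its observational distribution and $P_x$ its distribution after a variable $X$ is set to $x$. We may require that $P$ determine $P_x$ for *every* net on $G$. Tian and Pearl [TP02] showed that this holds exactly when no path of bidirected edges joins $X$ to one of its children. Or we may require only that the *actual* $P$ determine $P_x$. The second requirement is the weakest possible, since without it even exact knowledge of $P$ does not give $P_x$.

Bhattacharyya et al. [BGKMV20] proved that the first requirement, together with a local positivity condition, makes $P_x$ efficiently learnable on sparse graphs. We ask whether the second requirement does the same, and we consider two problems.

1. **(Learning)** Under the promise that $P$ determines $P_x$, use samples from $P$ to output a distribution within total variation distance $\varepsilon$ of $P_x$.
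2. **(Cautious learning)** Without the promise, output either such a distribution or "don't know". Whenever $P$ determines $P_x$, an answer must be given once there are enough samples.

One might expect positivity to make both problems routine, since it keeps the denominators of the usual identification formulas away from zero. We show that it does not. When $X$ is confounded with a single variable, the map from $P$ to $P_x$ is Lipschitz, but its constant can be doubly exponential in the in-degree. When $X$ is confounded with two variables, the map can divide by arbitrarily small numbers and extract roots of doubly exponential order.

## 2 Our Contributions

Let $G$ be an acyclic directed mixed graph (ADMG) on $n$ observable variables $\mathbf V$, with values in an alphabet $\Sigma$ of size $q$. Each bidirected edge stands for a hidden parent of its two endpoints. Hidden variables are independent and have arbitrary finite ranges. A *c-component* is a connected component of the bidirected edges.

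Let $d\ge1$ bound the in-degree and $k$ the size of the c-components, and let $\mathbf S_1$ be the c-component of $X$. We write $\mathsf{Pa}^+(\mathbf S)$ for a set $\mathbf S$ together with its observable parents. We replace the graphical assumption of [BGKMV20] by the following one.

**Assumption 2.1 (Identifiability at $P$).** Every causal Bayes net on $G$ with observational distribution $P$ has the same $P_x$.

We call such a net *identified*. The positivity assumption is the one in [BGKMV20].

**Assumption 2.2 ($\alpha$-strong positivity).** Every assignment $\mathbf z$ to $\mathbf Z=\mathsf{Pa}^+(\mathbf S_1)$ has $P(\mathbf z)>\alpha$.

An algorithm *succeeds* on a net if it returns an $\varepsilon$-accurate answer with probability at least $9/10$. It is *cautious* if, on every $\alpha$-strongly positive net on $G$, it returns an inaccurate answer with probability at most $1/10$. Saying "don't know" is neither accurate nor inaccurate.

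### 2.1 Algorithms

**Theorem 2.3.** There is a cautious algorithm that succeeds on every identified, $\alpha$-strongly positive net $\mathcal P$ once it has $m_0+m_1$ samples. Here $m_0=O\big(nq^{k(d+1)}/(\alpha\varepsilon^2)\big)$, and $m_1$ is as follows.

(i) If $|\mathbf S_1|\le2$, then $m_1=2^{q^{O(d)}}/(\alpha\varepsilon^2)$. The running time is polynomial in $m_0+m_1$.

(ii) In general $m_1=C_{\mathcal P}\,\varepsilon^{-2r}$, where $r=2^{q^{O(k^2d)}}$ and $C_{\mathcal P}$ depends on $\mathcal P$ and $\alpha$.

The output is a Bayes net of in-degree less than $k(d+1)$, so it supports both evaluation and generation.

The theorem has three unwelcome features: a doubly exponential constant, a constant that depends on the unknown net, and a doubly exponential exponent. Our main results show that all three are necessary.

### 2.2 Lower Bounds

The lower bounds use binary variables and the intervention $x=1$. Let $\mathbf J,\mathbf I,\mathbf I'$ be three groups of $d-1$ parentless variables each. The graph $G_{3,d}$ has the edges
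$$\mathbf J\to X,\qquad \mathbf I\to Y,\qquad \mathbf I'\to Y',\qquad X\to Y,\qquad X\to Y',\qquad Y\leftrightarrow X\leftrightarrow Y'.$$
Deleting $Y'$ and $\mathbf I'$ gives $G_{2,d}$. These graphs have in-degree $d$, and $n=3d$ and $n=2d$ variables respectively. In both, $\mathbf Z=\mathbf V$.

All lower bounds take $\alpha=10^{-4}\,2^{-n}$. This is within a constant factor of the strongest positivity that a distribution on $n$ bits can have.

**Theorem 2.4 (Size two).** Let $d\ge7$ and $\varepsilon\le10^{-3}$. An algorithm that succeeds in estimating $P_x(Y=1)$ on all identified, $\alpha$-strongly positive nets on $G_{2,d}$ needs $\Omega\big(2^{2^{d/2}}/\varepsilon^2\big)$ samples.

For comparison, $O(4^d/\varepsilon^2)$ samples suffice to learn all of $P$ on this graph.

**Theorem 2.5 (Size three).** There are absolute constants $d$ and $\varepsilon_0>0$ with the following property. For every $m$, no algorithm using $m$ samples succeeds in estimating $P_x(Y=1)$ within $\varepsilon_0$ on all identified, $\alpha$-strongly positive nets on $G_{3,d}$.

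**Theorem 2.6 (The exponent).** For every large enough $d$, there are $r=2^{\Omega(2^{d/4})}$, $\varepsilon_0=\Omega(2^{-d})$, and one identified, $\alpha$-strongly positive net on $G_{3,d}$ with the following property. For every $\varepsilon\le\varepsilon_0$, a cautious estimator of $P_x(Y=1)$ needs $\Omega\big((\varepsilon_0/\varepsilon)^{2r}\big)$ samples to succeed on this net.

The last two theorems are instances of one construction. A *program of size $N$* has at most $N$ variables $\theta_1,\theta_2,\ldots\in[0,1]$ and at most $N$ constraints of the forms
$$\theta_a=\beta_j,\qquad \theta_a=\theta_b+\theta_c\quad(a,b,c\text{ distinct}),\qquad \theta_a=\theta_b\theta_c\quad(a\ne b).$$
We regard the vector $\beta$ of constants as a parameter.

**Theorem 2.7 (Universality).** There is an absolute constant $C$ such that the following holds for every program of size $N$ and every $d\ge4\log_2N+C$. There are numbers $\gamma_0$ and $\gamma_1=\Omega(N^{-4})$ and an affine map $\beta\mapsto P^\beta$ such that, for all $\beta,\beta'$ for which the program has solutions:

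(i) $P^\beta$ is the observational distribution of an $\alpha$-strongly positive net on $G_{3,d}$, and $\mathrm{KL}(P^\beta,P^{\beta'})=O(\|\beta-\beta'\|_\infty^2)$.

(ii) The distributions $P_x$ compatible with $P^\beta$ are in bijection with the solutions $\theta$. Under this bijection, $P_x(Y=1)=\gamma_0+\gamma_1\theta_1$.

To see the idea, give each individual two potential outcomes $y_1,y_2$. In a *core* group, their means $s_1,s_2$ are unknown. Everyone else is a *decoy*, with $(y_1,y_2)$ equal to $(0,0)$ or $(1,1)$. Suppose that one value of $\mathbf J$ treats the whole core and an unknown mixture of decoys. The outcomes of the treated then reveal $s_1-s_2$, but not $s_1$ or $s_2$. In this way each value of $\mathbf J$ imposes one linear equation. With two independent hidden variables, it imposes one bilinear equation.

The difficulty is that the learner is promised nothing about the population. The distribution $P$ must itself force every compatible net to have this structure, and it must do so without any zero probabilities.

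We do not classify which graphs with $|\mathbf S_1|\ge3$ are hard. The constants inside the double exponentials also differ between our upper and lower bounds.

### 2.3 Previous Work

The closest work is [BGKMV20], together with its extension to interventions on several variables [BGKRV21]. Both assume graphical identifiability. The lower bound of [BGKMV20] is $\Omega(nq^d/(\alpha\varepsilon^2))$. Schulman and Srivastava [SS16] showed that graphical identification can have a condition number exponential in a power of $n$. Other instabilities of identifiable effects are studied in [TBS24, Bel26a]. Uniform estimation is also known to fail with weak instruments in parametric models [Duf97] and when the graph is unknown [RSSW03]. In Theorem 2.5 the graph is known and fixed, all variables are binary, and all probabilities exceed a constant.

When the graphical condition fails, the compatible effects are described by linear programs in some cases [BP97, Bel26b] and by polynomial programs in general [ZTB22, DFKMS24]. Boushehrian et al. [BBAK26] proved that sharp instrumental variable bounds need exponentially many linear pieces. Our lower bounds concern the sensitivity of such programs to the data. We know of no earlier universality theorem for them, or of earlier sample complexity bounds under Assumption 2.1.

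Several of our ideas come from elsewhere. Lemma 4.2(i) is an error bound in the manner of Hoffman [Hof52], applied to the response functions of [BP97]. Lemma 4.2(ii) uses the Carathéodory argument of [RGW18]. Ill-conditioned systems with small coefficients are classical; see [AV97]. Encoding polynomial systems by additions and multiplications follows Mnëv [Mne88]. Lemma 3.4 is the equality case of the argument behind the bilocal Bell inequality [BRGP12].

## 3 Preliminaries

**Notation.** Bold capitals denote sets of variables, and lower-case letters denote assignments. We write $d_{\rm TV}$ for total variation distance, $\mathrm{KL}$ for Kullback–Leibler divergence, and $e_a$ for a standard basis vector. For measures, $\sigma\le\mu$ is meant pointwise. Pinsker's inequality gives the two-point bound: if an event has probability at least $9/10$ under $m$ samples from $P$ and at most $1/10$ under $m$ samples from $P'$, then
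$$m\ge1/\mathrm{KL}(P,P').\tag{1}$$

**Causality.** A causal Bayes net specifies the law of each hidden variable, and the conditional law of each observable variable given its observable and hidden parents. For $\mathbf S\subseteq\mathbf V$ let
$$Q_{\mathbf S}(\mathbf v)=\sum_{\mathbf u}\Pr[\mathbf u]\prod_{V_i\in\mathbf S}\Pr[v_i\mid \mathsf{pa}(V_i),\mathbf u].$$
Then $P=Q_{\mathbf V}$. The distribution $P_x$ equals $Q_{\mathbf V\setminus\{X\}}$ on assignments with $X=x$ and is zero elsewhere. Fix a topological order $V_1,\dots,V_n$, and let $\mathbf S_1,\mathbf S_2,\dots$ be the c-components.

**Lemma 3.1 ([TP02]).** We have $P=\prod_jQ_{\mathbf S_j}$, and $P_x=Q_{\mathbf S_1\setminus\{X\}}\prod_{j\ge2}Q_{\mathbf S_j}$ when $X=x$. Every $Q_{\mathbf S}$ is a product, over $V_i\in\mathbf S$, of conditional distributions of $V_i$ given the earlier variables of $\mathsf{Pa}^+(\mathbf S)$. If $\mathbf S$ is a c-component and $\mathbf Z_i$ is this conditioning set, the factor equals $P(v_i\mid\mathbf z_i)$ whenever $P(\mathbf z_i)>0$.

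The factors are the ratios of the functions $Q$ for consecutive initial segments of $\mathbf S$. Note that $|\mathbf Z_i|<k(d+1)$.

**Tools.** We use two published results and one elementary lemma.

**Theorem 3.2 ([KOPS15]).** The add-one estimate $\hat D$ from $t$ samples of a distribution $D$ on $q$ points satisfies $\mathbf E\,\mathrm{KL}(D,\hat D)\le(q-1)/(t+1)$.

**Theorem 3.3 ([KS14]).** Let $F:\mathbb R^M\to\mathbb R^{M'}$ be a polynomial map of degree $\Delta$ that has a zero. For some $c>0$ and all $\xi\in\mathbb R^M$,
$$|F(\xi)|\ge c\left(\frac{\operatorname{dist}(\xi,F^{-1}(0))}{1+|\xi|^2}\right)^{\Delta(6\Delta-3)^{M-1}}.$$

**Lemma 3.4.** Let $u_l,u_l',p_l\ge0$ satisfy $u_lu'_l\ge p_l^2$ for all $l$. If $\sum_l u_l$ and $\sum_l u_l'$ are both at most $\sum_l p_l$, then $u_l=u_l'=p_l$ for all $l$.

*Proof.* Sum the inequalities $p_l\le\sqrt{u_lu_l'}\le(u_l+u_l')/2$. All of them must be equalities. ∎

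## 4 Efficient Estimation

Write $A=Q_{\mathbf S_1}$ and $B=\prod_{j\ge2}Q_{\mathbf S_j}$. Let $A_x$ equal $Q_{\mathbf S_1\setminus\{X\}}$ when $X=x$, and zero otherwise. Thus $P=AB$ and $P_x=A_xB$.

A *local model* is a choice of laws for the variables of $\mathbf S_1$ and their hidden parents. It determines a pair $(A',A'_x)$ of functions of $\mathbf z$. We estimate $B$ as in [BGKMV20], and we recover $A_x$ by fitting a local model. Given $m$ samples, the algorithm proceeds as follows.

1. If $m<m_0:=40nq^{k(d+1)}/(\alpha\varepsilon^2)$, say "don't know".
2. Let $\hat B$ be the product of the add-one estimates of $P(v_i\mid\mathbf z_i)$ over $V_i\notin\mathbf S_1$. Let $\tilde A$ be the product of the empirical estimates over $V_i\in\mathbf S_1$.
3. Put $\eta=C_0|\mathbf S_1|\sqrt{|\mathbf Z|\log q/(\alpha m)}$ for a large constant $C_0$. Let $\mathcal M$ be the set of local models with $\|A'-\tilde A\|_\infty\le\eta$.
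4. If $\mathcal M$ is empty, or two of its members have $\|A_x'-A_x''\|_\infty>\varepsilon q^{-|\mathbf S_1|}$, say "don't know". Otherwise output $A_x'\hat B$ for any member of $\mathcal M$.

By Lemma 3.1 the output is a Bayes net.

**Lemma 4.1.** Suppose that Assumption 2.2 holds and $m\ge m_0$. With probability at least $9/10$, the true local model lies in $\mathcal M$ and any distribution that is output is within $\varepsilon$ of $P_x$.

*Proof.* Each conditioning event used in $\tilde A$ has probability more than $\alpha$. Chernoff and union bounds therefore give $\|\tilde A-A\|_\infty\le\eta$ with probability at least $19/20$.

For each assignment to $\mathbf S_1$, both $B$ and $\hat B$ sum to one over the remaining variables. Hence
$$\alpha<P(\mathbf z)=A(\mathbf z)\sum_{\mathbf v:\,\mathbf v_{\mathbf Z}=\mathbf z}B(\mathbf v)\le A(\mathbf z),\tag{2}$$
and so $P_x\le B\le P/\alpha$ pointwise. The chain rule now gives
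$$\mathrm{KL}(A_xB,A_x\hat B)\le\frac1\alpha\sum_{V_i\notin\mathbf S_1}\sum_{\mathbf z_i}P(\mathbf z_i)\,\mathrm{KL}\big(P(\cdot\mid\mathbf z_i),\hat P(\cdot\mid\mathbf z_i)\big).$$
If $T\sim\mathrm{Bin}(m,p)$, then $\mathbf E[1/(T+1)]\le1/(mp)$. By Theorem 3.2, the right side therefore has expectation at most $nq^{k(d+1)}/(\alpha m)\le\varepsilon^2/40$. Markov's and Pinsker's inequalities give $d_{\rm TV}(P_x,A_x\hat B)\le\varepsilon/2$ with probability at least $19/20$.

Finally, if the true local model is in $\mathcal M$ and the test in Step 4 passes, then
$$d_{\rm TV}(A_x\hat B,A_x'\hat B)\le\tfrac12q^{|\mathbf S_1|}\|A_x-A_x'\|_\infty\le\varepsilon/2.\qquad∎$$

**Lemma 4.2.** Under Assumptions 2.1 and 2.2, every local model satisfies:

(i) $\|A_x'-A_x\|_\infty\le2^{q^{O(d)}}\|A'-A\|_\infty$, if $|\mathbf S_1|\le2$;

(ii) $\|A_x'-A_x\|_\infty\le C'_{\mathcal P}\|A'-A\|_\infty^{1/r}$ with $r=2^{q^{O(k^2d)}}$, in general.

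*Proof.* We first show that $A'=A$ implies $A_x'=A_x$. Substituting such a local model into $\mathcal P$ preserves $P$, so it preserves $P_x$. Thus $A'_xB=A_xB$. By (2), every $\mathbf z$ extends to some $\mathbf v$ with $B(\mathbf v)>0$, so $A'_x=A_x$.

(i) There is at most one hidden variable, and we may take it to be the tuple of deterministic response functions of the variables in $\mathbf S_1$. Fix $\mathbf z$. The achievable vectors $(A',A'_x(\mathbf z))$ then form a polytope with $0/1$ vertices in dimension $D\le q^{2d+2}+1$. By Cramer's rule, its affine hull and its facets are described by inequalities whose variables have integer coefficients of absolute value at most $D!$.

The fibre of this polytope over $A$ is a single point. Hence one of the inequalities is tight at $(A,A_x(\mathbf z))$ and has coefficient at least $1$ on the last coordinate. Applying it to $(A',A_x'(\mathbf z))$ gives
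$$A_x'(\mathbf z)-A_x(\mathbf z)\le D\cdot D!\,\|A'-A\|_\infty.$$
The opposite direction is symmetric.

(ii) The pair $(A',A'_x)$ is linear in the law of each hidden variable. Apply Carathéodory's theorem to one hidden variable at a time. This shows that we may give each of them $2q^{|\mathbf Z|}+1$ values. A local model then consists of $M=q^{O(k^2d)}$ probabilities, which we write as the squares of the coordinates of $\xi\in\mathbb R^M$.

Let $F(\xi)$ list the entries of $A'-A$, and for each distribution in the model, its total mass minus one. This map has degree at most $2k^2$. The vectors $\xi$ that describe local models lie in a bounded ball. On that ball $A_x'$ is a Lipschitz function of $\xi$, and it equals $A_x$ on $F^{-1}(0)$. Theorem 3.3 gives the claim. ∎

*Proof of Theorem 2.3.* The algorithm is cautious by Lemma 4.1. On the event of that lemma, every member of $\mathcal M$ has $\|A'-A\|_\infty\le2\eta$. By Lemma 4.2, the test in Step 4 passes once $m\ge m_1$. When $|\mathbf S_1|\le2$, Steps 3 and 4 are linear programs in at most $q^{2q^d}$ variables. In general they can be carried out by quantifier elimination over the reals, using the parametrization above. ∎

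## 5 Lower Bounds

We first rewrite nets on $G_{2,d}$ and $G_{3,d}$ as moment problems. We then show how to remove zero probabilities from a construction, and finally we build the hard instances.

### 5.1 Selection systems

A *two-sided system* consists of two distributions $\mu,\mu'$ on a Boolean cube, and a measure $\sigma_j$ with $0\le\sigma_j\le\mu\otimes\mu'$ for each $j$ in a finite set of *inputs*. We say that input $j$ *selects* $\sigma_j$. Write $\bar y=(1,y)$, and let $e_\emptyset$ be the basis vector of the added constant coordinate.

The *data* of the system are the matrices $\int\bar y\,\bar y'^{\top}d\sigma_j$. They determine $\int\phi(y)\phi'(y')\,d\sigma_j$ for all affine functions $\phi,\phi'$. The *means* of the system are the vectors $\mathbf E_\mu y$ and $\mathbf E_{\mu'}y'$. A *one-sided system* has one distribution $\mu$, measures $0\le\sigma_j\le\mu$, and data $\int\bar y\,d\sigma_j$.

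Suppose there are at most $2^{d-1}$ inputs, and at most $2^{d-2}$ coordinates per side. Let the values of $\mathbf J$ name the inputs, each at least once. Let the values of $\mathbf I$ name the coordinates. A distinguished coordinate, numbered $1$, receives all surplus names, and every other coordinate has exactly one name. Do the same for $\mathbf I'$.

The *net of the system* is defined as follows.

- The variables $\mathbf J,\mathbf I,\mathbf I'$ are uniform. Let $j,i,i'$ be what they name.
- The two hidden variables are $y\sim\mu$ and $y'\sim\mu'$.
- $X=1$ with probability $\sigma_j(y,y')/(\mu(y)\mu'(y'))$.
- If $X=1$, then $Y=y_i$ and $Y'=y'_{i'}$. Otherwise $Y$ and $Y'$ are independent fair bits.

In the one-sided case we omit the primed objects. The observational distribution is an injective affine function of the data.

For any net on these graphs, we call the numbers $P_x(Y=1\mid\mathbf I=\mathbf i)$ and $P_x(Y'=1\mid\mathbf I'=\mathbf i')$ its *responses*. Together with the law of the parentless variables they determine $P_x$, because the two hidden variables are independent. The responses of the net of a system are the means of the system.

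**Lemma 5.1.** Let $\tilde{\mathcal P}$ be any net with the same observational distribution as the net of a system $S$. Choose one name for each coordinate. Then the responses of $\tilde{\mathcal P}$ at these names are the means of a system with the same data as $S$.

*Proof.* Choose also one name for each input. Let $U,U'$ be the hidden variables of $\tilde{\mathcal P}$. Given them, independently draw $y_i$ from the law of $Y$ given $(X=1,i,U)$, draw $y'_{i'}$ from the law of $Y'$ given $(X=1,i',U')$, and draw $X_j$ from the law of $X$ given $(j,U,U')$. The vectors $y$ and $y'$ are independent, and their means are the responses. Put $\tilde\sigma_j(y,y')=\Pr[y,y',X_j=1]$. The data of this system are observational probabilities of $\tilde{\mathcal P}$, conditioned on the parentless variables. They therefore equal the data of $S$. ∎

### 5.2 Removing zero probabilities

For a vector $u$, let $\Lambda(u)=(\tfrac12,\tfrac12,\tfrac12,\ \tfrac12u+\tfrac14\mathbf 1)$.

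**Lemma 5.2.** Let $\mathcal F$ be a family of systems with the same sides, coordinates and inputs. Suppose that on each side their means lie within $\ell_1$-distance $1/50$ of a fixed vector. Then each $S\in\mathcal F$ has an associated system $S^+$, with three more coordinates per side and eight more inputs, such that:

(a) Each entry of the data of $S^+$ is a constant plus a multiple of one entry of the data of $S$. The constants and multipliers do not depend on $S$, and the multipliers lie in $[0,1]$.

(b) In the net of $S^+$, each outcome of $(X,Y,Y')$, or of $(X,Y)$, has probability more than $10^{-4}$ given the parentless variables.

(c) The means of $S^+$ are the images under $\Lambda$ of the means of $S$. The means of *any* system with the data of $S^+$ are the images under $\Lambda$ of the means of some system with the data of $S$.

*Proof.* We treat the two-sided case first.

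*Construction.* The new coordinates form a label $L\in\{0,1\}^3$. Call a label *live* if it has weight one and *pad* if it has weight two. Under the new law $\nu$, the label is uniform on these six strings. Given a live label, $y\sim\mu$. Given a pad label, $y$ is uniform. This gives the means stated in (c). Let $\nu_{\rm pad}$ be the restriction of $\nu$ to pad labels.

For $h\in\mathbb Z_3$, put $\ell_h=L_h-L_{h+1}$. Each of the values $-1,0,1$ of $\ell_h$ is taken by one live label and one pad label. Let $\delta$ be $\mathbf E_\mu y$ minus the fixed vector. For $0\le w\le3$, put
$$\phi_w(y)=\tfrac14-2w\sum_i\delta_i(2y_i-1)\in[\tfrac18,\tfrac38].$$
The restriction of $\nu$ to one live label has $y$-moment equal to a constant plus $\delta/6$. The restriction to one pad label, multiplied by $\phi_w$, has mass $1/24$ and $y$-moment equal to a constant minus $w\delta/6$. Hence the following measures have moments $\int(1,L,y)$ that do not depend on $S$.

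- $\kappa_h^{\pm}$ keeps all of $\nu$ where $\ell_h=\pm1$. Where $\ell_h=0$, it keeps half of the live label and the fraction $\phi_{3/2}$ of the pad label.
- $\kappa$ keeps all three live labels and the fraction $\phi_3$ of one fixed pad label.

Define the primed objects in the same way. The eight new inputs select
$$\tau_h^{\pm}=\kappa_h^{+}\otimes\kappa_h'^{\pm}+\kappa_h^{-}\otimes\kappa_h'^{\mp},\qquad \tau_{\rm live}=\kappa\otimes\kappa',\qquad \tau_{\rm pad}=\nu_{\rm pad}\otimes\nu'_{\rm pad}.$$
An old input $j$ selects $\tau_j$, the sum of $\tau_{\rm pad}$ and of $\frac14\sigma_j$ equipped with independent uniform live labels.

All these measures are at most $\nu\otimes\nu'$. For $\tau_h^\pm$, note that its two terms overlap only where $\ell_h=\ell_h'=0$, and there each is at most $\frac14\nu\otimes\nu'$. Property (a) follows from the construction.

*Positivity.* Each of $\kappa_h^\pm$, $\kappa$ and $\nu_{\rm pad}$ gives mass at least $1/96$ to each value of each coordinate. For old coordinates this comes from a pad label. For the label coordinates of $\kappa_h^\pm$, it holds because the two labels with $\ell_h=0$ are complementary. So every outcome with $X=1$ has conditional probability at least $96^{-2}>10^{-4}$. Every selected measure has total mass at most $7/9$, so every outcome with $X=0$ has conditional probability at least $1/18$. This proves (b).

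*Other systems with the same data.* Let $(\tilde\nu,\tilde\nu',\tilde\tau)$ have the data of $S^+$. Then $\int\pm\ell_h\ell_h'\,d\tilde\tau_h^\pm=2/9$. Since $0\le\tilde\tau_h^\pm\le\tilde\nu\otimes\tilde\nu'$, the positive and negative parts of $\ell_h\ell_h'$ each have expectation at least $2/9$. Therefore
$$\mathbf E_{\tilde\nu}|\ell_h|\cdot\mathbf E_{\tilde\nu'}|\ell'_h|\ge4/9.$$
The sum $\sum_h|\ell_h|$ equals $2$ on nonconstant labels and $0$ on constant ones. Lemma 3.4 gives $\mathbf E|\ell_h|=\mathbf E|\ell_h'|=2/3$, so labels are almost surely nonconstant. The affine function $g=L_1+L_2+L_3-1$ is thus the indicator of a pad label.

The data give $\int gg'\,d\tilde\tau_{\rm pad}=\int(1-g)(1-g')\,d\tilde\tau_{\rm live}=1/4$. By Lemma 3.4 again, pad and live labels each have probability $1/2$ on both sides.

For $\tilde\tau_{\rm pad}$ and each $\tilde\tau_j$, the integrals of $gg'$, $g(1-g')$ and $(1-g)g'$ are $1/4$, $0$ and $0$. Each of these measures is therefore $\tilde\nu_{\rm pad}\otimes\tilde\nu'_{\rm pad}$ plus a measure on pairs of live labels. For $\tilde\tau_{\rm pad}$ the second part is zero, because the total mass is $1/4$. In particular, $\tilde\nu_{\rm pad}$ has the same first moments as $\nu_{\rm pad}$.

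Now take the measures $4(\tilde\tau_j-\tilde\tau_{\rm pad})$, condition $\tilde\nu$ and $\tilde\nu'$ on live labels, and forget the labels. The result is a system with the data of $S$. If its mean on one side is $u$, the old coordinates on that side have mean $\frac12u+\frac14\mathbf 1$.

It remains to find the means of the labels. The moments of $\tilde\nu_{\rm pad}$ give each pad label mass $1/6$. Since $\Pr[\ell_h=0]=1/3$ for each $h$, each live label also has mass $1/6$. This proves (c).

*One side.* Use $\tau_h^\pm=\kappa_h^\pm$, $\tau_{\rm live}=\kappa$ and $\tau_{\rm pad}=\nu_{\rm pad}$, and replace $\frac14\sigma_j$ by $\frac12\sigma_j$. The data give $\mathbf E|\ell_h|\ge2/3$ directly, so labels are nonconstant. They then give probability at least $1/2$ to each of pad and live. These bounds must all be equalities. The rest of the argument is unchanged, with $2(\tilde\tau_j-\tilde\tau_{\rm pad})$ in place of $4(\tilde\tau_j-\tilde\tau_{\rm pad})$. ∎

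Let $P^S$ be the observational distribution of the net of $S^+$. By (b), it is $\alpha$-strongly positive. If the data of $S,T\in\mathcal F$ differ by at most $\eta$ in each entry, then by (a) the conditional probabilities in (b) differ by at most $4\eta$. Bounding KL by the $\chi^2$-divergence gives
$$\mathrm{KL}(P^S,P^T)=O(\eta^2).\tag{3}$$

### 5.3 A c-component of size two

*Proof of Theorem 2.4.* Let $N=\lfloor2^{d/2-1}\rfloor\ge5$ and $\pi=1/100$. For $\theta\in[0,1]$, set
$$s_b=2^{1-b}\theta\quad(1\le b<N),\qquad s_N=2^{2-N}\theta.$$
Define $\psi_a(y)=y_a-\sum_{a<b\le N}y_b$. Then $\psi_a(s)=0$ for $a<N$, and $\psi_N(s)=2^{2-N}\theta$. We build a one-sided system whose data reveal exactly these $N$ numbers.

The coordinates are *wires* $0,1,\dots,N$ and *flags* indexed by pairs $1\le a\le b\le N$. Let $f_{ab}$ be the basis vector of a flag. Put $v_{bb}=e_b$, and $v_{ab}=e_a+e_b$ for $a<b$. The law $\mu$ has three parts.

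- The *core* $H=\{y_0=1\}$ has mass $\pi$. On it the flags are zero, and wires $1,\dots,N$ are independent with means $s$.
- The *decoy* $(a,b)$ consists of the points $f_{ab}$ and $f_{ab}+v_{ab}$, each of mass $\rho_b=2^{3-b}\pi$. The decoys have total mass at most $\sum_b2b\rho_b\le32\pi$.
- The remaining mass lies on the point $\mathbf 0$.

Each point outside the core has an input that selects exactly that point. There is also an input $a$ for each $a\in\{1,\dots,N\}$. It selects the whole core. For every $b\ne a$, it also uses the decoy $(\min(a,b),b)$, selecting mass $\rho_b/2+\pi s_b$ of the first point and $\rho_b/2-\pi s_b$ of the second. This is possible because $\pi s_b\le\rho_b/2$. Up to a vector independent of $\theta$, the data of input $a$ equal
$$\pi s-\pi\sum_{b\neq a}s_b\,v_{\min(a,b),b}=\pi\,\psi_a(s)\,e_a.\tag{4}$$

Now take any system $(\tilde\mu,\tilde\sigma)$ with the same data. A distribution on the cube whose mean is a vertex is a point mass. So $\tilde\mu$ gives each point outside the core at least its mass under $\mu$. Also $\tilde\mu(H)\ge\tilde\sigma_a(H)=\pi$. These lower bounds sum to one, so they are equalities, and $\tilde\sigma_a=\tilde\mu$ on $H$ for every $a$.

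If input $a$ does not use a decoy, that decoy's flag integrates to zero under $\tilde\sigma_a$. This has two consequences. First, flags vanish almost surely on $H$, because every decoy is unused by some input. Second, outside $H$ the measure $\tilde\sigma_a$ is supported on $\mathbf 0$ and on the decoys used by input $a$, and $\psi_a$ vanishes at all these points.

Let $\tilde s$ be the conditional mean of wires $1,\dots,N$ on $H$. Integrating $\psi_a$ against $\tilde\sigma_a$ gives $\psi_a(\tilde s)=\psi_a(s)$ for every $a$. This system is triangular, so $\tilde s=s$. Thus the data determine the means.

The means equal a fixed vector plus $\pi s$, and $\|\pi s\|_1=2\pi\theta\le1/50$. We may therefore apply Lemma 5.2. The resulting systems have at most $N^2\le2^{d-2}$ coordinates and at most $2N^2$ inputs. Their nets lie on $G_{2,d}$ and are identified, by Lemmas 5.1 and 5.2(c).

Compare $\theta=0$ with $\theta=1000\varepsilon$. Every response is nondecreasing in $\theta$, and wire $1$ has at least half of the names. So $P_x(Y=1)$ changes by at least $\pi\theta/4>2\varepsilon$. By (3) and (4), the two observational distributions have divergence $O(4^{-N}\varepsilon^2)$. The bound (1) gives $m=\Omega(4^N/\varepsilon^2)$, as claimed. ∎

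### 5.4 A c-component of size three

A *simple equation* in $s,t\in[0,1]^W$ has the form
$$s^\top Ct=\sum_l c_l\,s_{a_l}t_{b_l}=\beta,$$
where the $a_l$ are distinct, the $b_l$ are distinct, $c_l=\pm1$ and $c_1=1$.

**Lemma 5.3.** Let $W\ge3$, and fix the matrices $C_j$ of a nonempty list of simple equations. There are two-sided systems $S(s,t)$, indexed by $s,t\in[0,1]^W$, with $O(W^4)$ coordinates, one input per equation, and $O(W^4)$ further inputs. For some $\pi=\Theta(W^{-4})$ with $\pi W\le1/50$, they satisfy:

(a) The means of $S(s,t)$ are fixed vectors plus $\pi s$ and $\pi t$.

(b) The data are constant, except that $\pi^2s^\top C_jt$ is added to one entry for each equation $j$.

(c) Every system with the data of $S(s,t)$ has the means of some $S(\tilde s,\tilde t)$, where $\tilde s^\top C_j\tilde t=s^\top C_jt$ for all $j$.

*Proof.* *Construction.* Each side has wires $0,1,\dots,W$. Extend $s$, $t$ and each $C_j$ by zeros to all other coordinates. Let $\mathcal D$ be the set of pairs $p=(v,v')\ne(0,0)$ in which $v,v'\in\{0,\pm1\}^{\{0,\dots,W\}}$ each have at most two nonzero entries. Each side has a flag for every $p\in\mathcal D$, with basis vector $f_p$. We write $y_p$ for the value of this flag.

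Write $v=v^+-v^-$, where $v^\pm$ are $0/1$ vectors with disjoint supports. Define
$$D_p=\{f_p+v^+,\ f_p+v^-\}\ \text{ if }v\ne0,\qquad D_p=\{\mathbf 0\}\ \text{ if }v=0.$$
Give $f_p+v^\pm$ the sign $\pm1$, and give $\mathbf 0$ the sign $+1$. Define $D_p'$ from $v'$ in the same way. The rectangles $D_p\times D_p'$ are pairwise disjoint.

The sets $\bigcup_pD_p$ and $\bigcup_pD_p'$ have the same size $K$, with $8W^4\le K=O(W^4)$. Enumerate them as $z_1,\dots,z_K$ and $z'_1,\dots,z'_K$, and put $\pi=1/(2K+1)$. The core is
$$H=\{y:\ y_0=1\text{ and all flags are zero}\}.$$
The law $\mu$ gives mass $2\pi$ to each $z_l$ and mass $\pi$ to $H$. On $H$, wires $1,\dots,W$ are independent with means $s$. Define $\mu'$ from the points $z_l'$ and the means $t$ in the same way. This gives (a).

For each $l\le K$, one input selects exactly the pair $(z_l,z_l')$. Call $p=(v,v')$ *allowed* for equation $j$ if
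$$v_0v_0'=0\qquad\text{and}\qquad v^\top C_jv'=0.$$
The input of equation $j$ selects all of $H\times H$. On $D_p\times D_p'$, for each allowed $p$, it selects mass
$$\pi^2\big(2-\lambda_p\,\mathrm{sign}(y)\,\mathrm{sign}(y')\big)$$
at the pair $(y,y')$. It selects nothing else. Each such pair has mass $4\pi^2$, so any choice of $|\lambda_p|\le2$ is legitimate.

*Proof of (b).* Put $\hat v=v$ for $v\neq0$, and $\hat0=e_\emptyset$. Up to a constant matrix, the data of input $j$ equal $\pi^2$ times
$$s(e_\emptyset+e_0)^\top+(e_\emptyset+e_0)t^\top+st^\top-\sum_{p\text{ allowed}}\lambda_p\,\hat v\,\hat v'^\top.$$
We cancel the first two terms using the allowed pairs $(e_a,0)$, $(e_a,e_0)$, $(0,e_b)$ and $(e_0,e_b)$ for $a,b\ge1$. Their coefficients are $s_a$ or $t_b$.

For the third term, let $\beta=s^\top C_jt$. The pairs $(e_{a_l}-c_le_{a_1},\ e_{b_l}+e_{b_1})$ with $l\ge2$ are allowed, and we give them the coefficients $s_{a_l}t_{b_l}$. The matrix
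$$st^\top-\beta\,e_{a_1}e_{b_1}^\top-\sum_{l\ge2}s_{a_l}t_{b_l}\,(e_{a_l}-c_le_{a_1})(e_{b_l}+e_{b_1})^\top$$
vanishes wherever $C_j$ is nonzero. Its other entries have absolute value at most $2$, and we cancel them using the allowed pairs $(e_a,e_b)$. Only $\beta\,e_{a_1}e_{b_1}^\top$ remains.

*Proof of (c).* Let $(\tilde\mu,\tilde\mu',\tilde\sigma)$ have the same data, and fix an equation $j$. Suppose that $\phi,\phi'$ are affine and nonnegative on the cube, and that $\phi(y)\phi'(y')$ vanishes on the support of $\sigma_j$. Its integral is part of the data, so it also vanishes on the support of $\tilde\sigma_j$.

Let $(y,y')$ lie in the support of $\tilde\sigma_j$, and suppose that $y_p=1$ for $p=(v,v')$. We obtain the following facts.

1. The pair $p$ is allowed and $v\ne0$. Otherwise, use the function $y_p\cdot1$.
2. If $v'=0$, then $y'=\mathbf 0$. Use $y_p\,y'_i$ for every coordinate $i$.
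3. If $v'\ne0$, then $y_p'=1$. Use $y_p(1-y_p')$.
4. We have $y_0y_0'=0$. If $v_0'=0$, use $y_p\,y_0'$. Otherwise $v_0=0$, and $y_p'=1$ by fact 3, so use $y_0\,y_p'$.

The same facts hold with the sides exchanged.

The data give $\int y_0y_0'\,d\tilde\sigma_j=\pi^2$. By fact 4, all of this mass lies in $H\times H$, so $\tilde\mu(H)\tilde\mu'(H)\ge\pi^2$. The single-pair inputs give $\tilde\mu(z_l)\tilde\mu'(z_l')\ge4\pi^2$ for every $l$. Since $\pi+2\pi K=1$, Lemma 3.4 shows that
$$\tilde\mu(H)=\tilde\mu'(H)=\pi,\qquad\tilde\mu(z_l)=\tilde\mu'(z_l')=2\pi.$$
There is no other mass, and $\tilde\sigma_j=\tilde\mu\otimes\tilde\mu'$ on $H\times H$. Let $\tilde s,\tilde t\in[0,1]^W$ be the conditional means of wires $1,\dots,W$ on $H$. The system then has the means of $S(\tilde s,\tilde t)$.

The integral of $y^\top C_jy'$ is the same under $\sigma_j$ and $\tilde\sigma_j$. Pairs with a side equal to $\mathbf 0$ contribute nothing to it. By facts 1–3, every other selected pair outside $H\times H$ lies in a rectangle $D_p\times D_p'$ with $p$ allowed and $v,v'\ne0$.

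On such a rectangle, $\sigma_j$ and $\tilde\sigma_j$ are $2\times2$ tables. The integrals of $y_p\,\bar y'$ and $\bar y\,y_p'$ determine the row and column sums, so these agree. The two tables therefore differ by a multiple of $\mathrm{sign}(y)\,\mathrm{sign}(y')$. This difference contributes a multiple of $v^\top C_jv'=0$.

It follows that the contributions of $H\times H$ agree. That is, $\pi^2\tilde s^\top C_j\tilde t=\pi^2s^\top C_jt$. ∎

*Proof of Theorem 2.7.* We translate the program into simple equations. Introduce indices $a$ and $\bar a$ for each variable $\theta_a$, and three more indices $u_1,u_2,u_3$. Thus $W\le2N+3$. Impose
$$s_{u_l}t_{u_l}=1\quad(l=1,2,3),\qquad s_it_{u_1}-s_{u_1}t_i=0\quad(i\notin\{u_1,u_2,u_3\}),\qquad s_at_{u_1}+s_{\bar a}t_{u_2}=1.$$
In the unit cube, these say that $s_{u_l}=1$, that $t=s$, and that $s_{\bar a}=1-s_a$. The three kinds of constraints in the program become
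$$s_at_{u_1}=\beta_j,\qquad s_at_{u_1}-s_bt_{u_2}-s_ct_{u_3}=0,\qquad s_at_{u_1}-s_bt_c=0.$$
Solutions $(s,t)$ correspond bijectively to solutions of the program through $\theta_a=s_a$.

Apply Lemma 5.3 and then Lemma 5.2. The resulting systems have $O(N^4)$ coordinates and inputs, so their nets fit on $G_{3,d}$. By Lemmas 5.3(b) and 5.2(a), all solutions for a given $\beta$ yield the same observational distribution $P^\beta$, and it is affine in $\beta$. Part (i) follows from Lemma 5.2(b) and (3).

Distinct solutions give distinct responses. Conversely, take any net with observational distribution $P^\beta$. By Lemmas 5.1, 5.2(c) and 5.3(c), its responses at any choice of names are those of some solution. Only wire $1$ has several names, and the other wires determine the solution because $s_1=1-s_{\bar1}$. All choices of names therefore give the same solution. This proves the bijection.

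Finally, $P_x(Y=1)$ is the average response over the values of $\mathbf I$. The sum $\sum_is_i$ is the same for all solutions, so only the surplus names of wire $1$ contribute a term that varies. These make up at least half of the names. Hence $P_x(Y=1)=\gamma_0+\gamma_1\theta_1$ with $\gamma_1\ge\pi/4$. ∎

*Proof of Theorem 2.5.* Apply Theorem 2.7 to the program
$$\theta_2=\beta_1,\qquad\theta_3=\beta_2,\qquad\theta_3=\theta_1\theta_2,$$
and let $0<\eta\le1$. For $\beta=(\eta,0)$ the solution is unique and has $\theta_1=0$. For $\beta=(\eta,\eta)$ it is unique and has $\theta_1=1$. Both nets are identified and $\alpha$-strongly positive. Their values of $P_x(Y=1)$ differ by $\gamma_1$, while their observational distributions have divergence $O(\eta^2)$.

Put $\varepsilon_0=\gamma_1/3$. By (1), succeeding on both nets takes $\Omega(\eta^{-2})$ samples. Since $\eta$ is arbitrary, no finite $m$ suffices. ∎

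*Proof of Theorem 2.6.* Let $N=\lfloor2^{(d-C)/4}\rfloor$ and $r=2^{N-1}$. Use the program
$$\theta_{a+1}=\theta_a\theta_a\quad(1\le a<N),\qquad\theta_N=\beta.$$
For each $\beta\in[0,1]$ it has a unique solution, with $\theta_1=\beta^{1/r}$. The hard net is the one for $\beta=0$.

Put $\varepsilon_0=\gamma_1/3$, and compare this net with the one for $\beta=(\varepsilon/\varepsilon_0)^r$. Their values of $P_x(Y=1)$ differ by $3\varepsilon$. Suppose that a cautious algorithm succeeds on the first net. Then it gives an answer accurate for the first net with probability at least $9/10$ on the first net, and with probability at most $1/10$ on the second. By (1), $m=\Omega(\beta^{-2})=\Omega\big((\varepsilon_0/\varepsilon)^{2r}\big)$. ∎

## 6 Bounds on Marginal Interventions

When a net is not identified, one usually reports the smallest and largest compatible values of a marginal such as $P_x(Y=1)$. On identified nets these sharp bounds equal the effect, so Theorems 2.4 and 2.5 apply to estimating them as well. Universality also shows that the bounds can have any semialgebraic shape. For $\Gamma\subseteq[0,1]^p\times[0,1]$, write $\Gamma_\beta=\{\theta:(\beta,\theta)\in\Gamma\}$.

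**Corollary 6.1.** Let $\Gamma$ be compact and semialgebraic. There are $d$, $\gamma_0$, $\gamma_1>0$ and an affine map $\beta\mapsto P^\beta$ with the following property. Whenever $\Gamma_\beta$ is nonempty, $P^\beta$ is an $\alpha$-strongly positive observational distribution on $G_{3,d}$, and the set of compatible values of $P_x(Y=1)$ is exactly $\gamma_0+\gamma_1\Gamma_\beta$.

*Proof.* A closed semialgebraic set is a finite union, over $i$, of sets $\{g_{ij}\ge0\text{ for all }j\}$ with $g_{ij}$ polynomial [BCR98, Theorem 2.7.2]. Scale so that $|g_{ij}|\le1$ on the unit cube. Then $(\beta,\theta_1)\in\Gamma$ exactly when
$$f=\prod_i\sum_j\big(g_{ij}(\beta,\theta_1)-w_{ij}\big)^2$$
vanishes for some $w_{ij}\in[0,1]$.

Write $f=f^+-f^-$, where both parts have nonnegative coefficients. Scale so that these coefficients sum to at most one. When $f^+$ and $f^-$ are evaluated monomial by monomial, every intermediate value lies in $[0,1]$. A program can therefore evaluate both and require them to be equal, with the coefficients as additional fixed constants. Apply Theorem 2.7 to this program. ∎

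For example, take $\Gamma=([0,1]\times\{0\})\cup([\frac12,1]\times\{1\})$. Along a line segment of strongly positive distributions, the effect is first identified. At the midpoint the sharp upper bound jumps, and from there on exactly two values are compatible with the data.
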